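\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Assign}{\operatorname{Assign}}
\newcommand{\Bad}{\operatorname{Bad}}

\begin{document}

\title{Exact Matching of Gaussian-Attributed Graphs without Large Bicliques: A Sharp Threshold Attained in Cubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For correlated Erd\H{o}s-R\'enyi graphs with correlated Gaussian node features, the exact matching threshold is the sum of an edge term and a feature term. We ask what replaces this formula when the first graph is an arbitrary fixed network on $n$ nodes. The second graph keeps each edge with probability $s$ and gains each non-edge with probability $q$, where $\min\{s,1-s\}\ge n^{-o(1)}$ and $q$ is polynomially small. The $d$-dimensional features are independent of the graphs and carry $I$ nats of mutual information per node. Let $Z=\sum_{i<j}(1-s)^{|N(i)\triangle N(j)|}$, where $N(i)$ is the neighborhood of $i$, and let $b$ be the least integer such that the network contains no biclique $K_{b,b}$. For every network and every small fixed $\epsilon>0$, we prove that exact matching is impossible if $I\le\log Z-\epsilon\log n$, and is achieved in time $O(n^3+n^2d)$ if $I\ge\log(Z+b+nq)+\epsilon\log n$. Thus, when $b$ and $nq$ are at most $n^{o(1)}$, the threshold is $\log(1+Z)+o(\log n)$ whatever the degrees, clustering or symmetries of the network, and there is no computational gap at this precision. The biclique term is needed: it cannot be replaced by $b^\theta$ for any $\theta<2/3$.
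\end{abstract}

\section{Introduction}
Graph matching asks for the correspondence between the nodes of two networks that describe the same population. It is the central step in the de-anonymization of social networks \cite{NS09}. Its limits are best understood in the correlated Erd\H{o}s-R\'enyi (ER) model \cite{PG11,CK16,CK17,WXY22}. A parallel theory covers databases, in which nodes have correlated features but no edges \cite{CMK18,DCK19,KN22}.

Yang and Chung \cite{YC24} joined the two settings. Let each pair of nodes be an edge of both ER graphs with probability $p_{11}$, and let each node carry $d$ Gaussian features with correlation $\rho$. Under side conditions on the parameters, they showed that the threshold for exact matching is
\begin{equation}\label{eq:YC}
np_{11}+\frac d4\log\frac1{1-\rho^2}=\log n .
\end{equation}
Their estimator searches over all matchings, and they asked for an efficient one.

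Formula \eqref{eq:YC} summarizes the edges by an average degree. The networks that motivate it have hubs, tight clusters, and nodes with nearly identical neighborhoods, and an average degree does not record any of these. The underlying question concerns a particular network. How much feature information is needed to match it, and can the matching be found efficiently once that much is available?

In this paper we answer both questions, up to $o(\log n)$ nats per node, for every network without large bicliques that is observed through the edge noise defined below. The answer is an explicit sum over pairs of nodes, which can be computed from the network itself.

\subsection{Gaussian-attributed model on an arbitrary graph}\label{sec:model}
Let $G_1$ be a deterministic simple graph on $[n]$. Generate $G_2'$ on $[n]$ by treating all pairs independently:
\begin{itemize}
\item an edge of $G_1$ is an edge of $G_2'$ with probability $s$;
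\item a non-edge of $G_1$ is an edge of $G_2'$ with probability $q$. We call such an edge \emph{spurious}.
\end{itemize}
Node $i$ has feature $x_i$ in $G_1$ and feature $y_i'=\rho x_i+\sqrt{1-\rho^2}\,z_i$ in $G_2'$. Here $\rho\in[0,1)$, and all $x_i,z_i$ are standard Gaussian vectors in $\mathbb R^d$, independent of each other and of the edges. We obtain $G_2$ by relabeling $G_2'$ with a uniform permutation $\pi_*$, so that $y_{\pi_*(i)}=y_i'$. The goal is to recover $\pi_*$ from the two graphs and their features. All parameters may depend on $n$, and throughout we assume
\begin{equation}\label{eq:standing}
\min\{s,1-s\}\ge n^{-o(1)}\quad\text{and}\quad q\le s .
\end{equation}

Conditioning the model of \cite{YC24} on $G_1$ gives a model of this form, with $s=p_{11}/p_{1*}$ and $q=p_{01}/(1-p_{1*})$. Here $p_{1*}$ and $p_{*1}$ are the edge densities of the two graphs, and $p_{01}=p_{*1}-p_{11}$.

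Let $N(i)$ be the neighborhood of $i$ in $G_1$ and let $\delta_{ij}:=|N(i)\triangle N(j)|$. Our results involve three quantities:
\begin{equation}
I:=\frac d2\log\frac1{1-\rho^2},\qquad
Z:=\sum_{i<j}(1-s)^{\delta_{ij}},\qquad
b:=\min\{k\ge1: K_{k,k}\not\subseteq G_1\}.
\end{equation}
The first is the mutual information between $x_i$ and $y_i'$. Up to a factor $n^{o(1)}$, the second is the expected number of pairs that lose every edge distinguishing them. The third is at most one more than the degeneracy of $G_1$, but it can also be small in dense graphs: it is $O(\log n)$ for almost all graphs.

\subsection{Related work and our contribution}
The additive threshold \eqref{eq:YC} has been extended to two-community contextual block models \cite{YC25}. An analogous threshold holds for Gaussian weighted graphs with Gaussian features \cite{YG26}; see also \cite{HTY26}. A different attributed ER model, with pre-aligned attribute nodes, is studied in \cite{ZWW21,WWW23}. Without features, there are results for inhomogeneous random graphs \cite{RS23,DFW23,V26}, and ER graphs can be matched in polynomial time above Otter's threshold \cite{MWXY23}. All these results concern random ensembles.

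The closest work on fixed graphs is that of Arroyo, Sussman, Priebe and Lyzinski \cite{ASPL21}, whose corrupting channel is our edge model. They give necessary conditions and sufficient conditions for consistency of the maximum likelihood estimator without features. Their sufficient condition involves a minimum over all permutations, and their estimator solves a quadratic assignment problem.

We show that, once features are present and large bicliques are absent, pairs of nodes determine the threshold. We prove a converse for every graph, give an algorithm that meets it with two linear assignment problems, and show that large bicliques can invalidate the formula. To our knowledge, no sharp threshold for attributed matching was previously known for a general class of deterministic graphs.

Several ingredients come from earlier work. Bounding long cycles by transpositions, and applying the second moment method to transpositions, follow \cite{CMK18,DCK19}. Counting matched neighbors is standard in seeded matching \cite{YG13,YXL21}, and comparing aggregated features of neighbors appears in \cite{LA24}. Our use of excluded bicliques is in the style of \cite{KST54}. The new steps are the feature-based estimation of neighborhoods at all degrees, and an analysis of the resulting assignment problem that loses no constant factor on any graph.

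\subsection{Notation}
We write $A$ and $B$ for the adjacency matrices of $G_1$ and $G_2$, and $\deg(i)=|N(i)|$. Neighborhoods and degrees in $G_2$ are $N_2(j)$ and $\deg_2(j)$. Note that $\delta_{ij}$ satisfies the triangle inequality. Put
\[
h:=\log\frac1{1-s},\qquad \nu:=\frac{\rho^2}{1-\rho^2}.
\]
Then $e^I=(1+\nu)^{d/2}$, and \eqref{eq:standing} gives $n^{-o(1)}\le s\le h=o(\log n)$. The log-likelihood ratio of a correlated feature pair to an independent one is
\begin{equation}\label{eq:ell}
\ell(x,y):=I+\frac{\|y\|^2}{2}-\frac{\|y-\rho x\|^2}{2(1-\rho^2)}
=I-\frac{\rho^2\|x\|^2+\rho^2\|y\|^2-2\rho\langle x,y\rangle}{2(1-\rho^2)}.
\end{equation}
Logarithms are natural, $u_+=\max\{u,0\}$, and ``w.h.p.'' means with probability $1-o(1)$. Inequalities in proofs are for large $n$.

\section{Main Result}
\begin{theorem}[Achievability]\label{thm:ach}
Fix $\epsilon\in(0,1)$ and let $G_1$ be any graph. Suppose that \eqref{eq:standing} holds, that $q\le n^{-\epsilon}$, and that
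\begin{equation}\label{eq:ach}
I\ge\log(Z+b+nq)+\epsilon\log n .
\end{equation}
Then Algorithm~\ref{alg} returns $\pi_*$ w.h.p. It uses $O(n^3+n^2d)$ arithmetic operations.
\end{theorem}

\begin{remark}
The algorithm needs $s$, $\rho$ and $\epsilon$, but not $b$ or $q$. Condition \eqref{eq:ach} forces $I\ge\epsilon\log n$, so the theorem makes no claim about matching without features.
\end{remark}

\begin{theorem}[Impossibility]\label{thm:imp}
Fix $\epsilon>0$ and let $G_1$ be any graph. If \eqref{eq:standing} holds and
\begin{equation}\label{eq:imp}
I\le\log Z-\epsilon\log n ,
\end{equation}
then every estimator $\hat\pi$ has $\P(\hat\pi=\pi_*)=o(1)$.
\end{theorem}

We say that \emph{the threshold is $I_*$} if the following holds for every fixed $\epsilon>0$. Algorithm~\ref{alg}, run with a small enough slack parameter, succeeds w.h.p.\ when $I\ge I_*+\epsilon\log n$, and every estimator fails w.h.p.\ when $I\le I_*-\epsilon\log n$. The two theorems immediately give the following.

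\begin{corollary}[Sharp threshold]\label{cor:sharp}
Assume \eqref{eq:standing}, $q\le n^{-\Omega(1)}$ and $b+nq\le n^{o(1)}(1+Z)$. Then the threshold is $\log(1+Z)$. The last assumption holds whenever $b+nq\le n^{o(1)}$, and also for every graph with $Z\ge n$.
\end{corollary}

The next theorem shows that large bicliques are an information-theoretic obstruction, and not only an obstacle for our algorithm.

\begin{theorem}[The biclique term is necessary]\label{thm:bic}
Fix $s,a\in(0,1)$ and $\theta\in(0,2/3)$, and let $q=0$. For large even $n$ there is a bipartite graph $G_1$ with $b\le n^a+1$ and $Z=O(n^{\theta a})$ such that, for every fixed $\epsilon>0$, every estimator fails w.h.p.\ when
\[
I\le\Big(\frac12+\frac\theta4\Big)a\log n-\epsilon\log n .
\]
Since $\frac12+\frac\theta4>\theta$, condition \eqref{eq:ach} is not sufficient for any estimator if $b$ is replaced by $b^\theta$.
\end{theorem}

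\begin{corollary}[Examples]\label{cor:ex}
Assume \eqref{eq:standing} and $nq\le n^{o(1)}$.
\begin{enumerate}
\item If any two nodes have $O(1)$ common neighbors, the threshold is $2\log\big(1+\sum_i(1-s)^{\deg(i)}\big)$. If the graph is also $\Delta$-regular, the threshold is $2(\log n-h\Delta)_+$.
\item Let $G_1$ be the ring lattice in which each node is joined to its $\Delta/2$ nearest nodes on each side, where $2\le\Delta<n/2$. The threshold is $\max\{2(\log n-h\Delta),\,\log n\}$.
\item In the ER model of \cite{YC24} with $p_{1*},p_{*1}\le n^{-1+o(1)}$, the threshold is $2(\log n-np_{11})_+$, for every $d$.
\end{enumerate}
\end{corollary}

\begin{remark}
Features alone have threshold $2\log n$ \cite{DCK19}. Part~3 recovers \eqref{eq:YC} for sparse graphs, and attains it in polynomial time when $I=\Omega(\log n)$. Parts~1 and~2 show how the formula changes on other networks. Without clustering, the benefit of the edges grows linearly with the degree until $o(\log n)$ nats suffice. On the ring lattice it stops halfway: at every density in the stated range, $(1-o(1))\log n$ nats remain necessary.
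\end{remark}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}
\subsection{Algorithm and outline of proof}
Suppose we knew which nodes of $G_1$ correspond to the $G_2$-neighbors of a node $j$. We could then score every candidate for $j$ by its edges and its feature together, and solve a linear assignment problem. The algorithm uses the features first to estimate these neighborhoods, and then again in the score. Define
\begin{equation}\label{eq:par}
t:=e^In^{-\epsilon},\qquad T:=tn^{\epsilon/2},\qquad \lambda:=tn^{3\epsilon/4},\qquad \gamma:=2h+2\log\log n .
\end{equation}
Condition \eqref{eq:ach} says that $t\ge Z+b+nq$, and in particular $t\ge1$. A node $k$ of $G_1$ is \emph{light} if $\deg(k)\le T$, and \emph{heavy} otherwise.

A \emph{relation} $\mathcal R$ is a set of pairs $(k,l)$ with $k$ a node of $G_1$ and $l$ a node of $G_2$. It gives the neighborhood estimate
\[
\mathcal R[j]:=\{k:(k,l)\in\mathcal R\text{ for some }l\in N_2(j)\}.
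\]
For a set $J$ of nodes of $G_2$, let $\Assign(J,\mathcal R)$ be any injection $\tau:J\to[n]$ maximizing $\sum_{j\in J}\omega(\tau(j),j)$, where
\begin{equation}
\omega(i,j):=\ell(x_i,y_j)+\gamma\,|\mathcal R[j]\cap N(i)|-h\deg(i).
\end{equation}

For heavy nodes we also use a signed statistic. Let
\[
g(x,y):=\operatorname{sgn}\langle x,y\rangle\cdot\mathbf 1\big\{\max\{\ell(x,y),\ell(x,-y)\}\ge\log\lambda\big\},
\]
\begin{equation}
\Psi(k,l):=\sum_{u\in N(k)}\sum_{v\in N_2(l)}g(x_u,y_v)-\frac s2\deg(k),\qquad r_l:=\frac{\deg_2(l)+T}{t}.
\end{equation}

\begin{algorithm}[h]
\caption{Exact matching}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $G_1$, $G_2$, their features, and $s,\rho,\epsilon$
\ENSURE $\hat\pi:[n]\to[n]$
\STATE If $I>3\log n$, return the permutation $\pi$ maximizing $\sum_i\ell(x_i,y_{\pi(i)})$
\STATE $\Gamma\leftarrow\{(k,l):\ell(x_k,y_l)\ge\log\lambda\}$
\STATE $J\leftarrow\{j:\deg_2(j)\le3T\}$ and $\tau_1\leftarrow\Assign(J,\Gamma)$
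\STATE $\mathcal C\leftarrow\{(k,l):\Psi(k,l)\ge\max_{k'}\Psi(k',l)-sr_l/50\}$
\STATE $\mathcal M\leftarrow\{(\tau_1(l),l):l\in J,\ \tau_1(l)\text{ light}\}\cup\{(k,l)\in\Gamma\cap\mathcal C:k\text{ heavy}\}$
\STATE $\tau_2\leftarrow\Assign([n],\mathcal M)$
\RETURN $\hat\pi=\tau_2^{-1}$
\end{algorithmic}
\end{algorithm}

Line 3 matches all light nodes correctly. Line 4 leaves fewer than $b$ candidates for each heavy node, and this is the only step that uses the absence of bicliques. In line 5 the features remove most of the false candidates. The relation $\mathcal M$ may still contain errors, but they are spread thinly enough for line 6 to match every node.

Computing $\Gamma$ and $g$ takes $O(n^2d)$ operations. The remaining work is a constant number of matrix products and two runs of the Hungarian algorithm, which take $O(n^3)$.

If $I\ge2\log n+\omega(1)$, the permutation in line 1 equals $\pi_*$ w.h.p.\ \cite[Theorem 1]{DCK19}. We may therefore assume $\epsilon\log n\le I\le3\log n$. The labels of $G_2$ affect the algorithm only through ties, and our analysis covers every way of breaking them. So we take $\pi_*$ to be the identity and write $N_\wedge(j):=N(j)\cap N_2(j)$.

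The number of spurious edges at a node is binomial with mean at most $t$. It exceeds $T$ with probability at most $(et/T)^T$. Hence w.h.p.
\begin{equation}\label{eq:deg}
\deg_2(j)\le\deg(j)+T\quad\text{for all }j .
\end{equation}

\subsection{Assignment with estimated neighborhoods}
Fix the constants $c:=\epsilon^2/400$, $K:=12/c$ and $\eta:=\epsilon/30$.

\begin{definition}
A set $\widehat N\subseteq[n]$ is \emph{accurate for $j$} if, for every $i$,
\[
\big|(\widehat N\triangle N_\wedge(j))\cap(N(i)\triangle N(j))\big|\le K+n^{-c}\delta_{ij}.
\]
\end{definition}

An accurate estimate may contain polynomially many errors. What matters is that few of them fall where $j$ differs from any one competitor.

\begin{lemma}\label{lem:assign}
W.h.p., the following holds simultaneously for all $J$ and $\mathcal R$ such that $\mathcal R[j]$ is accurate for $j$ for every $j\in J$. Let $\tau=\Assign(J,\mathcal R)$. If $j\in J$ and $\eta h\delta_{ij}\ge2\log n$ for all $i\notin J$, then $\tau(j)=j$. In particular, $\tau$ is the identity when $J=[n]$.
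\end{lemma}

We prove this lemma in Section~\ref{sec:assign}.

\subsection{Estimating the neighborhoods}
For heavy $k$ let $\mathcal B(k):=\{l:\delta_{kl}\le\deg(k)/(2t)\}$. For light $k$ let $\mathcal B(k):=\varnothing$. These sets are deterministic.

\begin{lemma}\label{lem:ball}
For every $k$, $|\mathcal B(k)|<b$.
\end{lemma}
\begin{IEEEproof}
Suppose $k$ is heavy and $\mathcal B(k)$ contains $b$ nodes. Each of them is adjacent to all but at most $\deg(k)/(2t)$ nodes of $N(k)$. Since $b\le t$, they have at least $\deg(k)/2>T/2\ge b$ common neighbors. This gives a copy of $K_{b,b}$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:cand}
W.h.p., $(k,k)\in\mathcal C$ for every $k$, and $l\in\mathcal B(k)$ whenever $k$ is heavy and $(k,l)\in\mathcal C$.
\end{lemma}

We next describe the errors that the estimates can make. Let $F_j(k):=N_2(j)$ if $\deg_2(j)\le3T$, and $F_j(k):=N_2(j)\cap\mathcal B(k)$ otherwise. These sets depend only on the graphs, and $|F_j(k)|\le3T$ by Lemma~\ref{lem:ball}. Let $\Bad(j)$ be the set of nodes $k$ of at least one of the following types:
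\begin{enumerate}
\item[(i)] $k\in N_2(j)\setminus N(j)$;
\item[(ii)] $(k,k)\notin\Gamma$;
\item[(iii)] $k\notin N_2(j)$, and $(k,l)\in\Gamma$ for some $l\in F_j(k)$.
\end{enumerate}

\begin{lemma}\label{lem:bad}
W.h.p., $|\Bad(j)\cap(N(i)\triangle N(j))|\le K+n^{-c}\delta_{ij}$ for all $i,j$.
\end{lemma}

Lemmas~\ref{lem:cand} and~\ref{lem:bad} are proved in Appendix~\ref{app:est}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:ach}]
Assume \eqref{eq:deg} and the conclusions of Lemmas~\ref{lem:assign}, \ref{lem:cand} and~\ref{lem:bad}. Any set $\widehat N$ with $\widehat N\triangle N_\wedge(j)\subseteq\Bad(j)$ is then accurate for $j$.

Consider line 3, and let $j\in J$. A node of $N_\wedge(j)\setminus\Gamma[j]$ has type (ii). A node of $\Gamma[j]\setminus N_\wedge(j)$ has type (i) or (iii). So $\Gamma[j]$ is accurate for $j$.

By \eqref{eq:deg}, every node of degree at most $2T$ in $G_1$ belongs to $J$. Thus a light node $k$ is in $J$, and $\delta_{ik}\ge\deg(i)-\deg(k)>T$ for all $i\notin J$. Since $\eta hT\ge n^{\epsilon/2-o(1)}\ge2\log n$, Lemma~\ref{lem:assign} gives $\tau_1(k)=k$. As $\tau_1$ is injective, the only pair in $\mathcal M$ with first coordinate $k$ is $(k,k)$.

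Now consider line 6, and let $j$ be any node. If $k\in N_\wedge(j)\setminus\mathcal M[j]$, then $(k,k)\notin\mathcal M$. So $k$ is heavy, and it has type (ii) because $(k,k)\in\mathcal C$. If $k\in\mathcal M[j]\setminus N_\wedge(j)$ and $k\in N_2(j)$, then $k$ has type (i). Finally, suppose $k\in\mathcal M[j]\setminus N_2(j)$. Then $(k,l)\in\mathcal M$ for some $l\in N_2(j)$, and $l\ne k$. Hence $k$ is heavy and $(k,l)\in\Gamma\cap\mathcal C$. By Lemma~\ref{lem:cand}, $l\in N_2(j)\cap\mathcal B(k)\subseteq F_j(k)$, so $k$ has type (iii).

Therefore $\mathcal M[j]$ is accurate for every $j$, and $\tau_2$ is the identity by Lemma~\ref{lem:assign}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:imp}}
We show that many transpositions are at least as likely as the truth. Again take $\pi_*$ to be the identity. For $i\ne j$, define the edge set
\[
D_{ij}:=\{ik:k\in N(i)\setminus N(j)\}\cup\{jk:k\in N(j)\setminus N(i)\},
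\]
which has size $\delta_{ij}-A_{ij}$. Define the events
\[
\mathcal E_{ij}:=\{\text{no edge of }D_{ij}\text{ is in }G_2\},\qquad
\mathcal F_{ij}:=\{\langle x_i-x_j,\,y_i-y_j\rangle\le0\}.
\]

On $\mathcal E_{ij}$, every edge common to both graphs remains common after swapping $i$ and $j$. Since $q\le s$, the edge likelihood of a permutation is nondecreasing in its number of common edges. On $\mathcal F_{ij}$, the swap does not decrease the feature likelihood, by \eqref{eq:ell}. So on $\mathcal E_{ij}\cap\mathcal F_{ij}$ the transposition $(i\,j)$ has posterior probability at least that of the identity.

\begin{lemma}\label{lem:swap}
We have
\[
\frac{e^{-I}}{\sqrt{2\pi}\,(1+\sqrt{2I})}\le\P(\mathcal F_{12})=\P(\langle x_1,y_1\rangle\le0)\le e^{-I},
\qquad \P(\mathcal F_{12}\cap\mathcal F_{13})\le e^{-3I/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:gauss}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:imp}]
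Let $w$ be the symmetric matrix with $w_{ij}=e^{-h\delta_{ij}/2}$ for $i\ne j$ and zero diagonal. Then $\|w\|_F^2=2Z$. Let $\mathcal P$ be the set of pairs with $h\delta_{ij}\le3\log n$, and put
\[
S:=\sum_{\{i,j\}\in\mathcal P}\mathbf 1(\mathcal E_{ij}\cap\mathcal F_{ij}),\qquad \xi:=Ze^{-I}\ge n^\epsilon .
\]
Pairs outside $\mathcal P$ contribute at most $1/n$ to $Z$. Also $\P(\mathcal E_{ij})\ge w_{ij}^2$ and $I\le2\log n$. So Lemma~\ref{lem:swap} gives $\E S\ge n^{-o(1)}\xi$. The diagonal terms of $\operatorname{Var}S$ sum to at most $\E S$. The other terms are of two kinds.

\emph{Pairs $\{i,j\}$ and $\{i,k\}$ with one common node.} Exactly $(\delta_{ij}+\delta_{ik}+\delta_{jk})/2$ nodes are adjacent in $G_1$ to one or two of $i,j,k$. Each such node outside $\{i,j,k\}$ is the endpoint of its own edge in $D_{ij}\cup D_{ik}$. Hence
\[
\P(\mathcal E_{ij}\cap\mathcal E_{ik})\le e^{3h}w_{ij}w_{jk}w_{ki}.
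\]
These terms therefore sum to at most
\[
e^{3h}e^{-3I/2}\operatorname{tr}(w^3)\le e^{3h}e^{-3I/2}\|w\|_F^3=n^{o(1)}\xi^{3/2}.
\]

\emph{Disjoint pairs $\{i,j\}$ and $\{k,l\}$.} The feature events are independent. The covariance vanishes unless $D_{ij}$ meets $D_{kl}$, which requires $k$ or $l$ to lie in $N(i)\triangle N(j)$. The two edge sets share at most four edges, so $\P(\mathcal E_{ij}\cap\mathcal E_{kl})\le e^{6h}w_{ij}^2w_{kl}^2$. By the triangle inequality for $\delta$, for every $k$,
\[
\Big(\sum_lw_{kl}^2\Big)^2\le\sum_lw_{kl}^4+\sum_{l\ne l'}w_{ll'}^2\le3Z .
\]
These terms therefore sum to at most
\[
e^{6h}e^{-2I}\cdot Z\cdot\frac{3\log n}{h}\cdot\sqrt{3Z}\le n^{o(1)}\xi^{3/2}.
\]

It follows that $\operatorname{Var}S/(\E S)^2\le n^{o(1)}\xi^{-1/2}\to0$, so $S\to\infty$ in probability. Let $P(\cdot)$ be the posterior distribution of $\pi_*$. Then $P(\pi_*)\le1/(1+S)$, and so $\E P(\pi_*)\to0$. For any estimator,
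\[
\P(\hat\pi=\pi_*)\le\E\max_\pi P(\pi)\le\Big(\E\sum_\pi P(\pi)^2\Big)^{1/2}=\big(\E P(\pi_*)\big)^{1/2}\to0 .
\]
\end{IEEEproof}

\section{Analysis of the Assignment Step}\label{sec:assign}
A direct union bound over permutations does not give the constant in Theorem~\ref{thm:ach}. An edge between two misplaced nodes is evidence against both of them, but it can be counted only once. We avoid this loss by cutting an erroneous assignment into paths of bounded length, which contain only a bounded number of such edges.

For $i\ne j$, define the weight of the step $j\to i$ by
\begin{equation}\label{eq:step}
\Lambda(j,i):=\ell(x_i,y_j)-\ell(x_j,y_j)-\gamma|N_\wedge(j)\setminus N(i)|+h\big(\deg(j)-\deg(i)\big)+\eta\log n+2\eta h\delta_{ij}.
\end{equation}
It does not depend on $J$ or $\mathcal R$. A \emph{path} with $m\ge1$ steps is a sequence $j_0\to\dots\to j_m$ of distinct nodes. A \emph{cycle} with $m\ge2$ steps is defined in the same way, except that $j_m=j_0$. Consecutive nodes need not be adjacent in either graph. The weight $\Lambda(Q)$ of a path or cycle $Q$ is the sum of the weights of its steps.

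\begin{lemma}\label{lem:paths}
W.h.p., every cycle has negative weight and every path has weight less than $2\log n$.
\end{lemma}

\begin{IEEEproof}
Let $X=(x_1,\dots,x_n)$. Let $W$ be the symmetric matrix with zero diagonal and
\[
W_{ij}:=n^{\eta/2}\exp\Big(-\Big(\frac12-2\eta\Big)h\delta_{ij}-\frac\nu8\|x_i-x_j\|^2\Big)\qquad(i\ne j).
\]

\emph{Step 1: the norm of $W$.} We have $\E e^{-\nu\|x_i-x_j\|^2/4}=(1+\nu)^{-d/2}=e^{-I}$. Separating the pairs according to whether $h\delta_{ij}\le3\log n$ gives
\[
\sum_{i\ne j}e^{-(1-4\eta)h\delta_{ij}}\le2n^{12\eta}Z+n^{2-3(1-4\eta)}\le2n^{12\eta}(Z+1).
\]
Since $Z+1\le t$, we get $\E\|W\|_F^2\le2n^{13\eta-\epsilon}=2n^{-17\eta}$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:W}
\|W\|_F\le n^{-8\eta}.
\end{equation}
Condition on any $X$ satisfying \eqref{eq:W}.

\emph{Step 2: one path or cycle.} Let $Q$ have $m$ steps and node set $U$. For a step $j\to i$ of $Q$,
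\[
\ell(x_i,y_j)-\ell(x_j,y_j)=-\frac\nu2\|x_i-x_j\|^2+\sqrt\nu\,\langle z_j,x_i-x_j\rangle .
\]
Given $X$, these variables are independent over the steps. The exponential of half of this variable has mean $e^{-\nu\|x_i-x_j\|^2/8}$.

Let $a=|N(j)\setminus N(i)|$, so that $\deg(j)-\deg(i)=2a-\delta_{ij}$. The count $|N_\wedge(j)\setminus N(i)|$ is at least $|N_\wedge(j)\setminus(N(i)\cup U)|$. The latter is binomial with success probability $s$ and $a'$ trials, where $a-m-1\le a'\le\delta_{ij}$. For different steps these binomials involve disjoint sets of edges. They are therefore independent of each other and of the features. By the choice of $\gamma$,
\[
1-s+se^{-\gamma/2}=(1-s)\Big(1+\frac s{\log n}\Big)\le e^{-h+h/\log n}.
\]
So the third and fourth terms of \eqref{eq:step} contribute to $\E[e^{\Lambda(Q)/2}\mid X]$ a factor of at most
\[
e^{-ha'+h\delta_{ij}/\log n}\,e^{ha-h\delta_{ij}/2}\le e^{h(m+1)}e^{-(1/2-\eta)h\delta_{ij}}
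\]
for this step. The last two terms contribute $n^{\eta/2}e^{\eta h\delta_{ij}}$. Multiplying over the steps,
\begin{equation}\label{eq:one}
\E\big[e^{\Lambda(Q)/2}\mid X\big]\le e^{hm(m+1)}\prod_{(j\to i)\in Q}W_{ji}.
\end{equation}
For bounded $m$, the prefactor is $n^{o(1)}$.

\emph{Step 3: short paths and cycles.} Let $m_1:=\lceil1/(7\eta)\rceil$ and $m\le2m_1$. Summed over all cycles with $m$ steps, the product in \eqref{eq:one} is at most $\operatorname{tr}(W^m)\le\|W\|_F^m$. Summed over all paths with $m$ steps, it is at most $\mathbf 1^\top W^m\mathbf 1\le n\|W\|_F^m$. By \eqref{eq:W} and Markov's inequality, w.h.p.\ the following hold for all $m\le2m_1$:
\begin{itemize}
\item every cycle with $m$ steps has negative weight;
\item every path with $m$ steps has weight less than $2(1-7\eta m)\log n$.
\end{itemize}

\emph{Step 4: long paths and cycles.} A path or cycle with more than $2m_1$ steps splits into at least two consecutive paths, each with between $m_1$ and $2m_1$ steps. Each of these has negative weight by Step 3, and hence so does the whole.
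\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:assign}]
Assume the conclusion of Lemma~\ref{lem:paths}. For $j\in J$,
\[
|\mathcal R[j]\cap N(i)|-|\mathcal R[j]\cap N(j)|
=|\mathcal R[j]\cap(N(i)\setminus N(j))|-|\mathcal R[j]\cap(N(j)\setminus N(i))|.
\]
By accuracy, this is at most $-|N_\wedge(j)\setminus N(i)|+K+n^{-c}\delta_{ij}$. We also have $\gamma K\le\eta\log n$ and $\gamma n^{-c}\le\eta h$. Therefore, for $i\ne j$,
\begin{equation}\label{eq:gain}
\omega(i,j)-\omega(j,j)\le\Lambda(j,i)-\eta h\delta_{ij}.
\end{equation}

Draw an arc $j\to\tau(j)$ for every $j\in J$ with $\tau(j)\ne j$. Since $\tau$ is injective, these arcs form disjoint cycles and paths. Each maximal path starts outside $\tau(J)$ and ends outside $J$. Resetting $\tau$ to the identity on the tails of the arcs of one component gives another injection. By optimality of $\tau$, the left side of \eqref{eq:gain} has a nonnegative sum over each component.

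This rules out cycles. Suppose a node $j\in J$ lies on a maximal path $Q$ ending at $i\notin J$. Summing \eqref{eq:gain} over $Q$ and using the triangle inequality gives
\[
0\le\Lambda(Q)-\eta h\delta_{ij}<2\log n-\eta h\delta_{ij}.
\]
So a node satisfying the hypothesis of the lemma lies on no component, and is fixed by $\tau$.
\end{IEEEproof}

\section{Conclusion and open problems}
Under the noise assumptions of Corollary~\ref{cor:sharp}, a network without large bicliques needs $\log(1+Z)+o(\log n)$ nats of feature information per node for exact matching, and two linear assignments achieve this. The following questions remain open.
\begin{itemize}
\item \textbf{The exponent of the biclique term:} By Theorems~\ref{thm:ach} and~\ref{thm:bic}, the infimum of the exponents $\theta$ for which $b^\theta$ can replace $b$ in \eqref{eq:ach} lies in $[2/3,1]$. Its value may differ between efficient and unrestricted estimators.
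\item \textbf{Dependence on the network:} Our features are independent of the graph, and our spurious edges are placed uniformly. The results do not cover homophily, or two subsamples of an arbitrary unknown parent graph.
\item \textbf{Nearly noiseless edges:} Some lower bound on $1-s$ is needed. If $s=1$, $q=0$ and $G_1$ consists of disjoint edges, then $Z=0$, yet only the features can tell the two ends of an edge apart. In this regime the threshold should depend on local automorphisms of the graph.
\end{itemize}

\appendices
\section{Lemmas on Gaussian Features}\label{app:gauss}
We take $\pi_*$ to be the identity.

\begin{lemma}\label{lem:gauss}
(a) If one of $x,y$ is fixed and the other is standard Gaussian, then $\P(\ell(x,y)\ge\log\lambda)\le1/\lambda$.

(b) The variable $\ell(x_1,y_1)$ has mean $I$ and variance at most $2I$. For $0<u\le2I$,
\[
\P\big(\ell(x_1,y_1)<I-u\big)\le e^{-u^2/(4I)}.
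\]
\end{lemma}
\begin{IEEEproof}
For (a), $e^{\ell(x,y)}$ has mean one in either variable, and Markov's inequality applies.

For (b), $\ell(x_1,y_1)-I=\frac12\langle y_1+z_1,\,y_1-z_1\rangle$. The two vectors are independent Gaussians, with coordinate variances $2(1\pm\sqrt{1-\rho^2})$. So $\ell(x_1,y_1)-I$ has the law of $\rho\langle U,V\rangle$ for independent standard Gaussian vectors $U,V$. Its mean is zero and its variance is $d\rho^2\le2I$. For $\beta\in[0,1]$, Bernoulli's inequality gives
\[
\E e^{-\beta\rho\langle U,V\rangle}=(1-\beta^2\rho^2)^{-d/2}\le e^{\beta^2I}.
\]
Apply the Chernoff bound with $\beta=u/(2I)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:swap}]
The pair $(x_1-x_2,\,y_1-y_2)/\sqrt2$ has the law of $(x_1,y_1)$. Hence
\[
\P(\mathcal F_{12})=\P(\langle x_1,y_1\rangle\le0)=\E\,\overline\Phi(\sqrt\nu\,\|x_1\|),
\]
where $\overline\Phi$ is the standard normal tail. For $u\ge0$,
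\[
\frac{e^{-u^2/2}}{\sqrt{2\pi}\,(1+u)}\le\overline\Phi(u)\le e^{-u^2/2}.
\]
The upper bound follows from $\E e^{-\nu\|x_1\|^2/2}=e^{-I}$. For the lower bound, a change of variance and Jensen's inequality give
\[
\E\frac{e^{-\nu\|x_1\|^2/2}}{1+\sqrt\nu\,\|x_1\|}=e^{-I}\,\E\frac1{1+\rho\|x_1\|}\ge\frac{e^{-I}}{1+\rho\sqrt d}\ge\frac{e^{-I}}{1+\sqrt{2I}}.
\]

On $\mathcal F_{12}\cap\mathcal F_{13}$, the variable $V=\sum_{k=2,3}\langle x_1-x_k,\,y_1-y_k\rangle$ is nonpositive. It is the bilinear form of the Laplacian of a three-node path, whose eigenvalues are $0,1,3$. After an orthogonal change of basis, $V$ has the law of $\langle x_1,y_1\rangle+3\langle x_2,y_2\rangle$. A Gaussian integral gives
\[
\E e^{-u\langle x_1,y_1\rangle}=\big(1+2u\rho-u^2(1-\rho^2)\big)^{-d/2}
\]
when the base is positive. Let $\beta=\rho/(2(1-\rho^2))$. The base equals $1+3\nu/4$ both at $u=\beta$ and at $u=3\beta$. Thus
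\[
\P(V\le0)\le\E e^{-\beta V}=(1+3\nu/4)^{-d}\le(1+\nu)^{-3d/4}=e^{-3I/2}.
\]
\end{IEEEproof}

\section{Proof of Lemmas on Neighborhood Estimation}\label{app:est}
We use the notation and assumptions of Section~\ref{sec:ach}. Since $\log\lambda=I-\frac\epsilon4\log n$ and $I\le3\log n$, Lemma~\ref{lem:gauss}(b) gives
\begin{equation}\label{eq:miss}
\P\big((k,k)\notin\Gamma\big)\le n^{-\epsilon^2/192}\le n^{-2c}.
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:bad}]
Fix $i,j$ and treat the three types separately. The events of type (i) are independent over $k$, and each has probability at most $q\le n^{-2c}$. The events of type (ii) are independent over $k$ and satisfy \eqref{eq:miss}.

For type (iii), condition on $G_2$ and on $(y_l)_{l\in N_2(j)}$. The vectors $x_k$ with $k\notin N_2(j)$ remain independent and standard Gaussian. So these events are conditionally independent over $k$. By Lemma~\ref{lem:gauss}(a), each has conditional probability at most $3T/\lambda=3n^{-\epsilon/4}\le n^{-2c}$.

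Let $u=(K+n^{-c}\delta_{ij})/3$, so that $u\ge4/c$. By the Chernoff bound, the number of nodes of a given type in $N(i)\triangle N(j)$ exceeds $u$ with probability at most
\[
\big(e\,n^{-2c}\delta_{ij}/u\big)^u\le(3e\,n^{-c})^{4/c}=O(n^{-4}).
\]
A union bound over the types and the pairs $(i,j)$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:cand}]
By \eqref{eq:ell}, $\ell(-x,y)=\ell(x,-y)$, so $g$ is odd in each variable. Let $\alpha:=2/\lambda$, and note that $t\alpha=2n^{-3\epsilon/4}\le1$. If one variable is fixed and the other is standard Gaussian, then $\E g=0$ by oddness, and $\E|g|\le\alpha$ by Lemma~\ref{lem:gauss}(a). For a true pair, \eqref{eq:miss} and Lemma~\ref{lem:swap} give $\mu:=\E g(x_1,y_1)=1-o(1)$.

We claim that w.h.p., for all $k$ and $l$,
\begin{equation}\label{eq:claim}
\Big|\Psi(l,l)-\Psi(k,l)-\frac s2\delta_{kl}\Big|\le\frac s{100}(\delta_{kl}+r_l).
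\end{equation}
Fix $k,l$. Put $L:=\delta_{kl}+r_l$, so that $L\ge n^{\epsilon/2}$. Let $a_u:=A_{lu}-A_{ku}$, which is supported on $N(k)\triangle N(l)$. Then
\[
\Psi(l,l)-\Psi(k,l)=S_1+S_2-\frac s2\sum_ua_u,
\]
where
\[
S_1:=\sum_ua_uB_{lu}\,g(x_u,y_u),\qquad S_2:=\sum_u\ \sum_{v\in N_2(l)\setminus\{u\}}a_u\,g(x_u,y_v).
\]

\emph{The diagonal sum.} Consider $\E S_1-\frac s2\sum_ua_u$. A node with $a_u=1$ contributes $\mu s-s/2$ to it. A node with $a_u=-1$ contributes between $s/2-q$ and $s/2$. Since $q=o(s)$, the total is $(1+o(1))s\delta_{kl}/2$. The terms of $S_1$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-2e^{-(\log n)^2/2}$,
\[
|S_1-\E S_1|\le\sqrt{\delta_{kl}}\,\log n\le Ln^{-\epsilon/4}\log n .
\]

\emph{The off-diagonal sum.} Condition on $G_2$ and let $p:=\lceil12/\epsilon\rceil$. In $S_2$ the index $u$ takes at most $L$ values, and $v$ takes at most $\deg_2(l)\le tL$ values. Expand $S_2^{2p}$ into products indexed by $(u_1,v_1),\dots,(u_{2p},v_{2p})$. Group these by the pattern of equalities among the $4p$ indices. There are $O_p(1)$ patterns, and each defines a loopless multigraph with $2p$ edges.

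The pairs $(x_u,y_u)$ are independent over $u$. If some vertex of the multigraph has degree one, the product has mean zero by oddness. Otherwise the multigraph has at most $2p$ vertices. Consider one of its components, with $f\ge2$ vertices.
\begin{itemize}
\item At least one of its vertices occurs as a $u$-index, so it has at most $L(tL)^{f-1}$ labelings.
\item For each labeling, bound $|g|$ by $1$ off a spanning tree and integrate out the leaves of the tree one at a time. This bounds the absolute value of the expectation by $\alpha^{f-1}$.
\end{itemize}
The component thus contributes at most $L^f(t\alpha)^{f-1}\le(L\sqrt{t\alpha})^f$. Multiplying over components and summing over patterns,
\[
\E\big[S_2^{2p}\mid G_2\big]=O_p\big((1+L\sqrt{t\alpha})^{2p}\big)=O_p\big((Ln^{-3\epsilon/8})^{2p}\big).
\]
By Markov's inequality, $|S_2|\le Ln^{-\epsilon/4}$ except with probability $O(n^{-3})$. Since $s\ge n^{-o(1)}$, a union bound over $k,l$ proves \eqref{eq:claim}.

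\emph{Conclusion.} By \eqref{eq:claim}, $\Psi(k',l)\le\Psi(l,l)+sr_l/100$ for all $k'$. Hence $(l,l)\in\mathcal C$. If $(k,l)\in\mathcal C$, then $\Psi(l,l)-\Psi(k,l)\le sr_l/50$. So \eqref{eq:claim} gives $0.49\,\delta_{kl}\le0.03\,r_l$, and therefore $16\delta_{kl}\le r_l$. If $k$ is also heavy, then \eqref{eq:deg} gives
\[
16t\delta_{kl}\le\deg_2(l)+T\le\deg(k)+\delta_{kl}+2T\le3\deg(k)+t\delta_{kl}.
\]
Thus $\delta_{kl}\le\deg(k)/(5t)$, and $l\in\mathcal B(k)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:bic} and Corollary \ref{cor:ex}}
\begin{IEEEproof}[Proof of Theorem \ref{thm:bic}]
The greedy algorithm gives $r$ integers in $[1,r^3]$ whose nonzero differences are all distinct. For $M>2r^3$, take two copies of $\mathbb Z_M$, and join $u$ in the first to $u+\sigma$ in the second for each of these integers $\sigma$. The resulting bipartite graph $F(M,r)$ is $r$-regular, and any two of its nodes have at most one common neighbor.

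Let $m=\lfloor n^a\rfloor$ and $r=\lceil(1-\theta/2)(\log m)/h\rceil$. Let $H$ be $K_{m,m}$ with the edges of $F(m,r)$ removed. Let $G_1$ be the disjoint union of $H$ and $F(n/2-m,\lceil(\log n)^2\rceil)$. Then $b\le m+1$. Two nodes on the same side of $H$ have $\delta_{ij}\ge2r-2$, and all other pairs have $\delta_{ij}\ge(\log n)^2$. Hence
\[
Z\le m^2e^{-h(2r-2)}+o(1)=O(m^\theta).
\]

Reveal to the estimator the values of $\pi_*$ outside $H$, and the image of each side of $H$ as a set. This leaves $(m!)^2$ equally likely hypotheses $\sigma$. The only informative observations are the features of the nodes of $H$ and of their images, and the $m^2$ entries of $B$ between the two image sets. Let $P_\sigma$ be their law under $\sigma$. Let $P_0$ be the law under which these entries are i.i.d.\ Bernoulli$(s)$ and all these features are independent standard Gaussians. Since $H$ lacks exactly $mr$ edges,
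\[
\log\frac{dP_\sigma}{dP_0}\le hmr+\sum_{i\in H}\ell(x_i,y_{\sigma(i)}).
\]
Under $P_\sigma$, the sum has mean $2mI$ and variance at most $4mI$, by Lemma~\ref{lem:gauss}(b). So it is at most $2m(I+1)$ w.h.p. The success probability of any estimator is therefore at most
\[
o(1)+\frac{e^{hmr+2m(I+1)}}{(m!)^2}\sum_\sigma P_0(\hat\pi=\sigma)
\le o(1)+\exp\Big(2m\Big[I-\Big(\frac12+\frac\theta4\Big)\log m+O(1)\Big]\Big).
\]
This tends to zero under the stated bound on $I$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:ex}]
In each case we estimate $Z$ and $b$ and apply Corollary~\ref{cor:sharp}. Let $R:=\sum_i(1-s)^{\deg(i)}$. Since $\delta_{ij}\le\deg(i)+\deg(j)$, every graph satisfies
\begin{equation}\label{eq:R}
2Z\ge R^2-R .
\end{equation}

1) Here $b=O(1)$ and $\delta_{ij}\ge\deg(i)+\deg(j)-O(1)$, so $Z\le n^{o(1)}R^2$. Together with \eqref{eq:R}, this gives $\log(1+Z)=2\log(1+R)+o(\log n)$.

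2) Two nodes at cyclic distance $u$ satisfy $|\delta_{ij}-2\min\{u,\Delta\}|\le2$. Summing a geometric series for the upper bound, and using $u=1$ and $\delta_{ij}\le2\Delta$ for the lower bound, we get
\[
\log Z=\log\big(n+n^2e^{-2h\Delta}\big)+o(\log n).
\]
In particular $b\le n\le n^{o(1)}Z$.

3) W.h.p.\ the maximum degree of $G_1$ is at most $n^{o(1)}$, and hence so is $b$. Also
\[
\E Z\le n^2\big(1-2p_{11}(1-p_{1*})\big)^{n-2}.
\]
By Markov's inequality, w.h.p.\ $\log(1+Z)\le2(\log n-np_{11})_++o(\log n)$.

The reverse bound is needed only when $np_{11}\le(1-\epsilon)\log n$. In that case
\[
\E R=n(1-p_{11})^{n-1}=n^{1+o(1)}e^{-np_{11}}\to\infty,\qquad
\E R^2\le\E R+(1-p_{11})^{-2}(\E R)^2 .
\]
Chebyshev's inequality gives $R\ge\E R/2$ w.h.p. Then \eqref{eq:R} gives $\log Z\ge2(\log n-np_{11})-o(\log n)$. Conditioning on $G_1$ completes the proof.
\end{IEEEproof}

\end{document}
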